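\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{The Worst-Case Cost of Pulse Inputs to the Bergman Minimal Model for Single-Peaked Meals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far arbitrary insulin inputs to the Bergman minimal model can improve on the best $N$ rectangular pulses, for every fixed $N$. The meal is known and single-peaked, and the glucose concentration starts in steady state above a floor which it may not cross. If the meal has peak glucose $\gamma_0$ when no bolus is given, then $N$ pulses attain the optimal peak to within a factor $O(\gamma_0^{4/(3N+4)})$, times a logarithm of that optimal peak. We construct arbitrarily large meals which can be rejected perfectly, but for which every safe choice of $N$ pulses leaves a peak of order at least $\gamma_0^{4/(3N+4)}$. The exact exponent for a single pulse is therefore $4/7$. For $N$ dual-wave boluses it is $1/(N+1)$. The constants depend on $N$, the floor and the model parameters.
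\end{abstract}

\section{Introduction}

People with type one diabetes must supply the insulin needed to clear each meal. Too little leaves the plasma glucose high, and too much causes hypoglycaemia. Insulin pumps offer a short list of bolus shapes: an impulse, a rectangular pulse, and the dual-wave bolus, which is an impulse followed at once by a pulse. We ask how much is lost by choosing from this list.

We work with the \emph{Bergman minimal model} \cite{berg,kand} in the form used by Townsend and Seron \cite{TS}:
\begin{equation}\label{eq:model}
\dot z=-dz+dku,\qquad \dot y=-cy+cz,\qquad \dot x=-ax+aby,\qquad \dot g=-hg+w,
\end{equation}
where $h=x+G$ and $w=r+E$. Here:
\begin{itemize}
\item $u$ is the insulin input, and $z$, $y$ and $x$ are its subcutaneous concentration, plasma concentration and effect;
\item $g$ is the plasma glucose concentration and $r$ is the rate of glucose absorption from the meal;
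\item $a,c,d$ are positive rates, $b,k$ are positive gains, $E>0$ is the endogenous glucose production and $G>0$ is the insulin-independent clearance.
\end{itemize}
The aim is to minimise the peak of $g$ while keeping $g$ at or above a floor $\lambda$.

Let $\gamma_0$ be the peak when no bolus is given, $\gamma_N$ the lowest peak attainable with $N$ pulses, and $\gamma_*$ the lowest peak attainable with any non-negative input. Suppose that the system starts in steady state strictly above $\lambda$, and that $r$ is known and single-peaked. We prove in Theorem~\ref{thm:upper} that
\[
\gamma_N\le C\,\gamma_*\Big(1+\ln\frac{\gamma_*}{\lambda}\Big)\Big(\frac{\gamma_0}{\lambda}\Big)^{4/(3N+4)},
\]
where $C$ depends on $N$, $\lambda$ and the model, but not on the meal. Theorem~\ref{thm:lower} shows that the exponent cannot be lowered for any $N$, even for meals which a suitable input rejects perfectly. The same statements hold for $N$ dual-wave boluses with exponent $1/(N+1)$. In this sense three dual-wave boluses are worth exactly four pulses.

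Townsend, Seron and Goodwin \cite{TSG} characterised the optimal pulse of a given duration. They also gave a sufficient condition for a train of such pulses to be optimal among trains of the same length. Townsend and Seron \cite{TS} allowed the duration to vary and characterised the best single pulse by the interlacing of the maxima and minima of $g$. They left general inputs as further work. A constraint on the total dose was added in \cite{TSM}. These results compare pulses with other pulses.

General inputs were treated by Goodwin and co-authors under hypotheses on the relative speeds of the meal and the insulin. For fast meals an impulse is optimal \cite{G15,G18}, and for a class of slow meals it should be followed by a decaying infusion \cite{GS19}. We know of no earlier estimate of the worst-case gap between pulses and general inputs. Our proofs do not rely on these characterisations.

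The exponent comes from a conflict between the two edges of a meal. A slow decline requires long pulses whose magnitudes are spread over all scales. However, the effect of a pulse grows initially as $t^3$, whereas that of an impulse grows as $t^2$. An abrupt rise which an impulse could follow may therefore outrun the long pulses. A rise shaped like a staircase forces about one pulse in four to be spent on this alone. To show that no single-peaked meal is worse, we adapt both the magnitudes and the delivery times of the pulses to the meal.

These power laws describe large meals, and we do not estimate the constants. Section~\ref{sec:mod} gives a lower bound with explicit constants which applies at clinical glucose concentrations.

\subsection*{Notation:}

We write $h_u$ and $g_u$ for the responses to an input $u$, and $\gamma(u):=\sup_t g_u(t)$. The indicator function of $A$ is $\chi_A$, the unit impulse at $t$ is $\delta_t$, and $\langle s\rangle:=\min\{1,\max\{0,s\}\}$. A \emph{constant} depends only on $N$, $\lambda$, $g(0)$ and the parameters of \eqref{eq:model}. We write $U\lesssim V$ if $U\le CV$ for a constant $C$, and $U\asymp V$ if $U\lesssim V\lesssim U$.

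\section{Assumptions and Preliminaries}

Fix $N\ge1$, and scale $u$ so that $bk=1$. Until time $0$ the system is in steady state, with no meal and with basal input $\bar u\ge0$. Thus $h=\bar h:=G+\bar u$ and $g=\bar g:=E/\bar h$. We assume throughout that $0<\lambda<\bar g$.

An \emph{input} is a locally finite non-negative measure on $[0,\infty)$. It may contain impulses and may fall below the basal rate. It is \emph{safe} if $g_u(t)\ge\lambda$ for all $t$. The proper inputs of \cite{TS} are safe inputs which also attain $\lambda$.

\begin{defn}[Single-Peaked Meal]
A \emph{meal} is a bounded measurable function $r\ge0$ which tends to $0$ at infinity. It is \emph{single-peaked} if, for some $t_r\ge0$, it is non-decreasing on $[0,t_r]$ and non-increasing on $[t_r,\infty)$.
\end{defn}

\begin{defn}[Pulses]
A \emph{pulse} with delivery time $t'\ge0$ is either $\hat u\chi_{[t',t'+\tau]}$, with magnitude $\hat u\ge0$ and duration $\tau>0$, or an impulse $\hat u\delta_{t'}$. It is \emph{long} if $\tau\ge1$. A \emph{dual-wave bolus} is the sum of an impulse and a pulse with the same delivery time.
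\end{defn}

\begin{defn}[Optimal Peaks]
For a given meal, $\gamma_0:=\gamma(\bar u)$ and $\gamma_*$ is the infimum of $\gamma(u)$ over all safe inputs. We write $\gamma_N$ for the infimum over safe $u$ such that $u-\bar u$ is a sum of at most $N$ pulses, which may overlap. We define $\tilde\gamma_N$ in the same way with dual-wave boluses.
\end{defn}

The basal input is safe, so $\bar g\le\gamma_*\le\tilde\gamma_N\le\gamma_N\le\gamma_0$. The peak minimised in \cite{TS} is $\gamma_1$.

Let $K$ be the convolution of $ae^{-at}$, $ce^{-ct}$ and $de^{-dt}$ on $[0,\infty)$, extended by zero to $t<0$. Then $\int K=1$ and $h_u=\bar h+K*(u-\bar u)$. In particular
\begin{equation}\label{eq:sandwich}
K*u\le h_u\le\bar h+K*u .
\end{equation}

\begin{lem}[Basic Estimates]\label{lem:basic}
Let $\alpha:=\min\{a,c,d\}$. Then:
\begin{enumerate}
\item[(K1)] $K(t)\lesssim t^2e^{-\alpha t}$ for $t\ge0$, and $K(t)\gtrsim t^2$ for $0\le t\le3$.
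\item[(K2)] $K(t+s)\ge e^{-\alpha s}K(t)$ for all $t$ and all $s\ge0$.
\item[(K3)] $K(t+s)\le4K(t)$ for $0\le s\le t$, and $\int_t^\infty K\lesssim K(t)$ for $t\ge1$.
\end{enumerate}
If $u$ is safe and $I\subset[0,\infty)$ is a bounded interval with left end point $s$, then
\begin{align}
\int_I h_u&\le\frac1\lambda\int_I w+\ln\frac{g_u(s)}\lambda,\label{eq:floor}\\
\int_I w&\le\gamma(u)\Big(1+\int_I h_u\Big).\label{eq:peak}
\end{align}
For any two inputs $u$ and $v$,
\begin{equation}\label{eq:diff}
g_u(t)-g_v(t)=\int_0^t\exp\Big(-\int_s^t h_u\Big)\big(h_v(s)-h_u(s)\big)g_v(s)\,ds .
\end{equation}
In particular $g_u\le g_{\bar u}$ whenever $u\ge\bar u$.
\end{lem}

\begin{proof}
Let $\alpha+\alpha_1$ and $\alpha+\alpha_2$ be the other two rates. Then
\[
e^{\alpha t}K(t)=acd\iint_{s_1,s_2\ge0,\ s_1+s_2\le t}e^{-\alpha_1s_1-\alpha_2s_2}\,ds_1\,ds_2 .
\]
This is non-decreasing in $t$, which gives (K2). Rescaling $s_1$ and $s_2$ by $t$ shows that its quotient by $t^2$ is positive, bounded and non-increasing. This gives (K1). It also gives $K(t+s)\le(1+s/t)^2e^{-\alpha s}K(t)$, and hence (K3).

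For \eqref{eq:floor} and \eqref{eq:peak}, integrate $h=w/g-\frac{d}{dt}\ln g$ and $w=\dot g+hg$ over $I$. For \eqref{eq:diff}, solve the linear equation $\frac{d}{dt}(g_u-g_v)=-h_u(g_u-g_v)+(h_v-h_u)g_v$.
\end{proof}

The \emph{size} of a pulse $\mu$ is $|\mu|:=\mu([t',t'+1])$. No interval of unit length receives a larger dose, and the size of a long pulse is its magnitude. By (K1), $K*\mu\lesssim|\mu|$ everywhere and $K*\mu\gtrsim|\mu|$ on $[t'+2,t'+3]$. Hence, if $u\ge\bar u+\mu$ is safe, \eqref{eq:floor} gives
\begin{equation}\label{eq:size}
|\mu|\lesssim\int_{t'+2}^{t'+3}w+\ln\frac{\gamma(u)}\lambda .
\end{equation}

\section{A Lower Bound}

\subsection{The Staircase Meal}

Write $N=4j+i$ with $j\ge0$ and $1\le i\le4$. Throughout this section $M$ exceeds a sufficiently large constant. Set
\[
R:=M^{4/(3N+4)},\qquad B_n:=R^{1+3i/4+3n},\qquad t_n:=(n+1)M,
\]
so that $B_j=M$. Define
\[
\zeta(t):=\begin{cases}
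0,&t<t_0,\\
B_n,&t_n\le t<t_{n+1},\quad 0\le n\le j,\\
Me^{-(t-t_{j+1})/M},&t\ge t_{j+1}.
\end{cases}
\]
Let $\nu:=\zeta+d^{-1}\dot\zeta$, where each jump of $\zeta$ contributes an impulse. This measure is non-negative when $M\ge1/d$. The \emph{staircase meal} is $r:=\bar g\,K*\nu$.

\begin{lem}\label{lem:meal}
The staircase meal is single-peaked, with $\gamma_*=\bar g$ and $\gamma_0\asymp M$. Moreover, for $0\le n\le j$:
\begin{enumerate}
\item[(a)] $w=E$ on $[0,t_0]$, $w\lesssim B_n$ on $[0,t_{n+1}]$, and $w\lesssim M$ everywhere;
\item[(b)] $w(t_n+s)\gtrsim B_ns^2$ for $0\le s\le1$;
\item[(c)] for each $\ell\in[1,M]$ there is an interval of length $M$ on which $w\asymp\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
The input $v:=\bar u+\nu$ satisfies $w=\bar gh_v$. Thus $g_v\equiv\bar g$ and $\gamma_*=\bar g$.

We have $K*\nu=K_2*\zeta$, where $K_2$ is the convolution of $ae^{-at}$ and $ce^{-ct}$. A first order filter preserves single-peakedness; this is a special case of \cite{ibr}. Indeed, if $\dot\phi=c(\zeta-\phi)$ and $\phi(0)=0$, then $e^{ct}\dot\phi(t)=c\int_{[0,t]}e^{cs}\,d\zeta(s)$. This is non-negative while $\zeta$ rises and non-increasing afterwards. Applying this twice shows that $r$ is single-peaked.

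Parts (a) and (b) hold because $\int K_2=1$ and $K_2(s)\gtrsim s$ on $[0,1]$. For $t\ge t_{j+1}$ we have $\zeta(t-s)\le e^{s/M}\zeta(t)$ for all $s\ge0$, and $\zeta(t-s)\ge\zeta(t)$ for $0\le s\le1$. Since $K_2(s)\lesssim se^{-\alpha s}$, it follows that $r(t)\asymp\zeta(t)$, which gives (c).

Finally, $\gamma_0\le\sup w/\bar h\lesssim M$, while \eqref{eq:peak} and (c) give $\gamma_0\gtrsim M$.
\end{proof}

In the next two lemmas $u$ is safe for the staircase meal and $u-\bar u$ is a sum of at most $2N$ pulses.

\subsection{The Falling Edge}

\begin{lem}\label{lem:fall}
There is a constant $Q\ge2$ such that, with $\Theta:=Q\gamma(u)/\lambda$, every interval $(\beta,\Theta\beta]\subset(1,M]$ contains the magnitude of a long pulse of $u$.
\end{lem}

\begin{proof}
Put $\Gamma:=\gamma(u)/\lambda$ and $\ell:=\sqrt Q\,\Gamma\beta\in[1,M]$. Since $\gamma(u)\le\gamma_0\lesssim M$, every pulse has size $\lesssim M$ by \eqref{eq:size}.

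The interval given by Lemma~\ref{lem:meal}(c) has an open subinterval of length $M/(4N+1)$ in which no pulse starts or ends. Let $I$ be its second half, and let $S$ be the sum of the magnitudes of the pulses being delivered on $I$. These pulses are long. By (K1), on $I$,
\[
|h_u-\bar h-S|\lesssim Me^{-\alpha|I|/2}.
\]
The left side is therefore at most $1$ for large $M$.

Divide \eqref{eq:floor} and \eqref{eq:peak} by $|I|$ and use $\ln\Gamma\le\ell$. We obtain $S\le C\ell$ and $\ell\le C\Gamma(1+S)$, with $C$ independent of $Q$. That is,
\[
C^{-1}\sqrt Q\,\beta-1\le S\le C\sqrt Q\,\Gamma\beta .
\]
For a large constant $Q$ this gives $2N\beta<S\le\Theta\beta$. The largest pulse contributing to $S$ has the required magnitude.
\end{proof}

\subsection{The Rising Edge}

\begin{lem}\label{lem:rise}
There is a constant $\eta\in(0,1)$ such that, if $\Theta\le\eta R$, then $u$ has at least $N+1$ pulses.
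\end{lem}

\begin{proof}
The implied constants below do not depend on $\eta$. Note that $\gamma(u)\lesssim\Theta$ and $\ln(\gamma(u)/\lambda)\le\ln R\le R^{3/4}$. By \eqref{eq:size} and Lemma~\ref{lem:meal}(a), there is a constant $C_0\ge1$ such that every pulse with $t'\le t_n+1$ has size at most $C_0B_n$.

Put a pulse in class $0$ if its size is at most $C_0B_0$. Put it in class $n$, for $1\le n\le j$, if its size lies in $(C_0B_{n-1},C_0B_n]$. Up to time $t_n+1$ only the classes $0,\dots,n$ act. We show that class $0$ has at least $i+1$ members and that every other class has at least four. The total is then at least $i+1+4j=N+1$.

Suppose that $\mu$ is a function with $0\le\mu\lesssim U$, and let $\xi:=K*\mu$ and $0<\Delta\le1$. Apply (K3) to the insulin delivered before $s-\Delta$, and (K1) to the rest. This gives $\xi(s+\Delta)\lesssim\xi(s)+U\Delta^3$, so
\begin{equation}\label{eq:double}
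\int_{t_n}^{t_n+\Delta}\xi\lesssim\int_{t_n-\Delta}^{t_n}\xi+U\Delta^4 .
\end{equation}

\emph{Part 1: class $0$.} Let $U:=\Theta^i$. As $i\le4$, we have $U\le R^i\le B_0$. By Lemma~\ref{lem:fall}, class $0$ contains $i$ long pulses with magnitudes in $(1,U]$. Suppose that it contains no others, and let $\xi$ be their combined response. Then $h_u=\bar h+\xi$ up to time $t_0+1$.

Take $\Delta:=U^{-1/4}$. Before $t_0$ we have $w=E$ and $g_u\le\bar g$, so \eqref{eq:floor} gives $\int_{t_0-\Delta}^{t_0}\xi\lesssim1$. By \eqref{eq:double}, $\int_{t_0}^{t_0+\Delta}h_u\lesssim1$. Now \eqref{eq:peak} and Lemma~\ref{lem:meal}(b) give $B_0\Delta^3\lesssim\Theta$. This says that $R^{1+3i/4}\lesssim\Theta^{1+3i/4}$, which is false for small $\eta$.

\emph{Part 2: class $n\ge1$.} Let $U:=C_0B_{n-1}\Theta^3$. For small $\eta$ we have $U\le B_n$. By Lemma~\ref{lem:fall}, class $n$ contains three long pulses with magnitudes at most $U$. Suppose that it contains no others, and let $\xi$ be their combined response. Then $h_u\lesssim B_{n-1}+\xi$ up to time $t_n+1$.

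Take $\Delta:=1/\Theta$. As $i\ge1$, we have $B_{n-1}\Delta\ge R^{3/4}$. So \eqref{eq:floor} and Lemma~\ref{lem:meal}(a) give $\int_{t_n-\Delta}^{t_n}\xi\lesssim B_{n-1}\Delta$. By \eqref{eq:double}, $\int_{t_n}^{t_n+\Delta}h_u\lesssim B_{n-1}\Delta$. Now \eqref{eq:peak} and Lemma~\ref{lem:meal}(b) give $B_n\Delta^3\lesssim\Theta B_{n-1}\Delta$. This says that $R^3\lesssim\Theta^3$, which is again false for small $\eta$.
\end{proof}

\begin{thm}[Lower Bound]\label{thm:lower}
For every sufficiently large $M$ there is a single-peaked meal for which $\gamma_*=\bar g$, $\gamma_0\asymp M$ and
\[
\gamma_N\gtrsim M^{4/(3N+4)},\qquad\tilde\gamma_N\gtrsim M^{1/(N+1)} .
\]
\end{thm}

\begin{proof}
Take the staircase meal. A safe input with at most $N$ pulses has $\Theta>\eta R$, by Lemma~\ref{lem:rise}. A safe input with at most $N$ dual-wave boluses has at most $N$ long pulses, so $\Theta^{N+1}>M$ by Lemma~\ref{lem:fall}.
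\end{proof}

\begin{rem}
For meals with many peaks, $N$ pulses may gain no more than a constant factor over giving no bolus. Let $r(t):=\bar gM\sum_{n=1}^{2N+1}K(t-nM)$, so that $\gamma_*=\bar g$ and $\gamma_0\asymp M$. Given a safe input with $N$ pulses, there is an $n$ such that no pulse starts or ends in $(nM-M/2,nM+M/2)$. As in Lemma~\ref{lem:fall}, $h_u$ varies by at most $2$ on $[nM-M/4,nM+1]$. Applying \eqref{eq:floor} to $[nM-M/4,nM]$ shows that $h_u\lesssim1$ there. Applying \eqref{eq:peak} to $[nM,nM+1]$ then gives $\gamma(u)\gtrsim M$.
\end{rem}

\section{A Matching Upper Bound}

We start from an arbitrary safe input and divide it into layers whose heights increase by factors of at most some $R$. The onset of each layer is followed by a long pulse or by an impulse. We shall see that a long pulse of magnitude $R^p$ can follow the onset of a layer of height $R^{f(p)}$, where $f$ depends on the input. We first solve the resulting covering problem for the exponents.

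\subsection{Choice of Magnitudes}

A finite subset of $[0,m]$ is a \emph{net} if, once $0$ and $m$ are adjoined, its consecutive points are at most $1$ apart.

\begin{lem}\label{lem:net}
Let $m:=1+3N/4$. Suppose that $f:[0,m]\to\mathbb R$ satisfies $3p/4\le f(p)\le p$ and that $f(p)-2p/3$ is non-decreasing. Denote its one-sided limits by $f(p\pm)$, with $f(0-):=0$ and $f(m+):=m$. Then there are sets $\mathcal L\subset(0,m]$ and $\mathcal I\subset[0,m]$, with $|\mathcal L|+|\mathcal I|\le N$, such that:
\begin{enumerate}
\item[(i)] $\mathcal L$ is a net;
\item[(ii)] $\mathcal I\cup\{f(p-),f(p+):p\in\mathcal L\}$ is a net;
\item[(iii)] for each $q\in\mathcal I$ there is $p\in\mathcal L$ with $f(p-)\le q\le p$.
\end{enumerate}
\end{lem}

\begin{proof}
The points $(p,q)$ with $f(p-)\le q\le f(p+)$ form a continuous curve from $(0,0)$ to $(m,m)$. On it $3p/4\le q\le p$, and each of $p$, $q$ and $q-2p/3$ is non-decreasing. Define
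\[
\rho:=\max\Big\{p,\ q+\frac{p-1}3\Big\},\qquad\text{so that}\qquad\rho-p=\max\Big\{0,\ q-\frac{2p}3-\frac13\Big\}.
\]
Both are continuous and non-decreasing along the curve, and $\rho$ runs from $0$ to $N+1$. For $0\le n\le N+1$ choose a point $P_n=(p_n,q_n)$ of the curve at which $\rho=n$, with $P_0=(0,0)$ and $P_{N+1}=(m,m)$.

Since $\rho-p$ is non-decreasing, $p_{n+1}-p_n\le1$. We also have $q_{n+1}-q_n\le1$. This is immediate if $q_n+(p_n-1)/3=n$. Otherwise $p_n=n$, and
\[
q_{n+1}\le\tfrac34\big(q_{n+1}+\tfrac13p_{n+1}\big)\le\tfrac34\big(n+\tfrac43\big)\le q_n+1 .
\]
Thus $\{q_1,\dots,q_N\}$ is a net.

Consider a value $p$ which occurs $\kappa\ge1$ times among $p_1,\dots,p_N$, and let $J:=f(p+)-f(p-)$. Note that $p>0$. We spend at most $\kappa$ elements on $p$:
\begin{itemize}
\item If $J\le\kappa$, put $p$ in $\mathcal L$. Put in $\mathcal I$ the $\kappa-1$ points which divide $[f(p-),f(p+)]$ into $\kappa$ equal parts.
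\item If $J>\kappa$, call $p$ \emph{wide}. Put in $\mathcal I$ the $\kappa$ corresponding values $q_n$.
\end{itemize}
Then $|\mathcal L|+|\mathcal I|\le N$. In the first case the values $q_n$ are replaced by a subdivision, of mesh at most $1$, of an interval which contains them. This proves (ii). Property (iii) holds in the first case because $f(p+)\le p$.

If $p$ is wide, then $1<J\le p/4$, so $p>4$. On the vertical segment above $p$ we therefore have $q-2p/3\ge p/12>1/3$. Along this segment both $\rho$ and $\rho-p$ increase at the same rate as $q$.

Take a maximal run of consecutive indices $n'+1,\dots,n''-1$ in $\{1,\dots,N\}$ for which $p_n$ is wide. Since $p_1\le1$, we have $n'\ge1$ and $p_{n'}\in\mathcal L$. Also $p_{n''}\in\mathcal L\cup\{m\}$. The vertical segments of the run lie between $P_{n'}$ and $P_{n''}$, and their total length exceeds $n''-n'-1$. Between these two points, then, $\rho-p$ increases by more than $n''-n'-1$, while $\rho$ increases by $n''-n'$. Hence $p_{n''}-p_{n'}<1$, which proves (i).

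Lastly, let $n'<n<n''$. Between $P_{n'}$ and the top of the segment above $p_n$, the quantity $\rho-p$ increases by more than $n-n'$, while $\rho$ increases by $n-n'+f(p_n+)-q_n$. Hence
\[
p_n-p_{n'}<f(p_n+)-q_n\le p_n-q_n .
\]
So $f(p_{n'}-)\le q_n<p_{n'}$, which proves (iii) in the second case.
\end{proof}

\subsection{Choice of Delivery Times}

\begin{lem}\label{lem:approx}
Let $\nu$ be a finite non-negative measure with compact support in $[0,\infty)$. Set $\xi:=K*\nu$ and
\[
X(t):=\min\Big\{\sup_{s\le t}\xi(s),\ \sup_{s\ge t}\xi(s)\Big\}.
\]
Let $\theta:=4/(3N+4)$. There are a sum $\mu$ of at most $N$ pulses, and a function $\omega\ge0$ with $\int\omega\lesssim1$, such that
\begin{equation}\label{eq:approx}
K*\mu\lesssim X\qquad\text{and}\qquad\xi\lesssim(1+\sup\xi)^\theta\,(1+K*\mu+\omega).
\end{equation}
The same holds for $\theta:=1/(N+1)$, with $\mu$ a sum of at most $N$ dual-wave boluses.
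\end{lem}

\begin{proof}
\emph{Part 1: layers.} Let $D(t):=\nu([t-1,t])/A$, where $A$ is a large constant. By (K1) and (K2) we may choose $A$ so that
\begin{equation}\label{eq:D}
\xi(t+s)\ge8D(t)s^2\quad(0\le s\le1),\qquad\xi(t+s)\gtrsim D(t)K(s)\quad(s\in\mathbb R).
\end{equation}
The function $D$ is upper semicontinuous with compact support. Let $M=D(t^*)$ be its maximum. Then $8M\le\sup\xi\lesssim M$. If $M\le1$ we take $\mu=0$ and $\omega=0$. So assume that $M>1$, and put $R:=M^\theta$.

For $1\le\beta\le M$, let $T_-(\beta)$ and $T_+(\beta)$ be the first and last times at which $D\ge\beta$. Then $0\le T_-(\beta)\le t^*\le T_+(\beta)$. Suppose that $\mathcal B\subset[1,M)$ and that $\log_R\mathcal B$ is a net in $[0,1/\theta]$. Rounding $D$ down to $\mathcal B\cup\{1\}$ gives
\begin{equation}\label{eq:layers}
D\le R+R\sum_{\beta\in\mathcal B}\beta\,\chi_{[T_-(\beta),T_+(\beta)]} .
\end{equation}
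We deduce two bounds on $\xi$:
\begin{align}
\xi(t)&\lesssim R+R\sum_{\beta\in\mathcal B}\beta\,\langle t-T_-(\beta)\rangle^2&&\text{for all }t,\label{eq:early}\\
\xi(t)&\lesssim R+R\sum_{\beta\in\mathcal B}\beta\int_{T_-(\beta)}^{T_+(\beta)+2}K(t-s)\,ds&&\text{for }t\ge t^*+2.\label{eq:late}
\end{align}

For \eqref{eq:early}, let $Z(t):=\sup_{s\le t}D(s)$. By (K1), the insulin delivered up to $t-\frac12$ contributes $\lesssim Z(t-\frac12)$ to $\xi(t)$. The rest contributes at most a constant times
\[
\int_{(t-1/2,\,t]}(t-s)^2\,d\nu(s)=2\int_0^{1/2}s\,\nu\big((t-\tfrac12,t-s]\big)\,ds .
\]
As $Z$ is non-decreasing, both contributions are $\lesssim\int_0^1sZ(t-s)\,ds$. Now apply \eqref{eq:layers}.

For \eqref{eq:late}, (K2) gives $\xi(t)\lesssim\int K(t-s)D(s+1)\,ds$. Substituting \eqref{eq:layers} produces integrals of $K(t-s)$ over the intervals $[T_-(\beta)-1,T_+(\beta)-1]$. Since $t\ge T_-(\beta)+2$, (K3) bounds the integral over $[T_-(\beta)-1,T_-(\beta)]$ by four times that over $[T_-(\beta),T_-(\beta)+1]$. This proves \eqref{eq:late}.

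\emph{Part 2: delivery times.} For $0\le L<8M$ let $\sigma(L):=\inf\{t:\xi(t)>L\}$. This function is finite, non-negative, non-decreasing and right-continuous. In particular it is upper semicontinuous. For $0<\ell\le M$ we may therefore define
\[
t'(\ell):=\max_{0\le L\le\ell}\big\{\sigma(L)-(L/\ell)^{1/3}\big\}\ge0 .
\]
Choose a maximiser $L(\ell)$ and put $\Delta(\ell):=(L(\ell)/\ell)^{1/3}\in[0,1]$. Increasing $\ell$ enlarges the domain, and adds to the objective a non-negative, strictly increasing function of $L$. Hence $t'(\ell)$ and $L(\ell)$ are non-decreasing. This is the usual argument from increasing differences \cite{top}.

If $0\le s<\langle t-t'(\ell)\rangle$, then $\sigma(\ell s^3)\le t'(\ell)+s<t$. Therefore
\begin{equation}\label{eq:under}
\ell\,\langle t-t'(\ell)\rangle^3\le\sup_{s\le t}\xi(s).
\end{equation}
Next, write $\Delta=\Delta(\ell)$ and let $\beta\in[1,M]$ satisfy $\beta\ge\ell\Delta/2$. By \eqref{eq:D},
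\[
t'(\ell)+\Delta=\sigma(\ell\Delta^3)\le\sigma(2\beta\Delta^2)\le T_-(\beta)+\Delta/2 .
\]
Thus
\begin{equation}\label{eq:lead}
T_-(\beta)\ge t'(\ell)+\Delta(\ell)/2\qquad\text{whenever }\beta\ge\ell\Delta(\ell)/2 .
\end{equation}
In particular $t'(\ell)\le T_-(\ell)$ for $1\le\ell\le M$. For such $\ell$ define
\[
\varphi(\ell):=\ell\max\{\Delta(\ell),\ell^{-1/4}\}=\ell^{2/3}\max\{L(\ell)^{1/3},\ell^{1/12}\}.
\]
We claim that, if $\beta\in[1,M]$ and $\varphi(\ell)/2\le\beta\le2\varphi(\ell)$, then
\begin{equation}\label{eq:follow}
\beta\,\langle t-T_-(\beta)\rangle^2\le4\ell\,\langle t-t'(\ell)\rangle^3+2\ell^{1/4}\chi_{[0,\ell^{-1/4}]}\big(t-t'(\ell)\big).
\end{equation}
By \eqref{eq:lead}, the left side is at most $\beta\langle t-t'(\ell)\rangle^2$, and it vanishes unless $t-t'(\ell)\ge\Delta(\ell)/2$. Consider such a $t$. If both $\Delta(\ell)$ and $t-t'(\ell)$ are less than $\ell^{-1/4}$, the left side is at most $2\ell^{1/4}$. Otherwise $\beta\le4\ell\langle t-t'(\ell)\rangle$. This proves \eqref{eq:follow}. Its last term has integral $2$.

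\emph{Part 3: the pulses.} Let $\theta=4/(3N+4)$. The function $f(p):=\log_R\varphi(R^p)$ satisfies the hypotheses of Lemma~\ref{lem:net}, with $m=1/\theta$. Take the sets which that lemma provides, write $R^{\mathcal L}:=\{R^p:p\in\mathcal L\}$ and similarly $R^{\mathcal I}$, and let
\[
\mu:=\sum_{\ell\in R^{\mathcal L}}\mu_\ell+\sum_{\beta\in R^{\mathcal I}}\beta\,\delta_{T_-(\beta)},\qquad\mu_\ell:=\ell\,\chi_{[t'(\ell/2),\,T_+(\ell)+2]} .
\]

We first show that $K*\mu\lesssim X$. By \eqref{eq:D}, each impulse has response $\lesssim\xi\le X$. For any $\ell\in[1,M]$, (K1) and \eqref{eq:under} give
\[
(K*\mu_\ell)(t)\lesssim\ell\,\langle t-t'(\ell/2)\rangle^3\lesssim\sup_{s\le t}\xi(s).
\]
If $t\le T_+(\ell)+3$, then $(K*\mu_\ell)(t)\le\ell\lesssim\xi(T_+(\ell)+3)$ by \eqref{eq:D}. For larger $t$, (K3), (K2) and \eqref{eq:D} give
\[
(K*\mu_\ell)(t)\lesssim\ell K(t-T_+(\ell)-2)\lesssim\ell K(t-T_+(\ell))\lesssim\xi(t).
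\]
In either case $(K*\mu_\ell)(t)\lesssim\sup_{s\ge t}\xi(s)$. So $K*\mu_\ell\lesssim X$.

We turn to the second inequality of \eqref{eq:approx}. For $t\ge t^*+2$ it follows from \eqref{eq:late} and Lemma~\ref{lem:net}(i), because $t'(\ell/2)\le T_-(\ell)$. For $t\le t^*+2$ no $\mu_\ell$ has ended, so
\begin{equation}\label{eq:active}
(K*\mu)(t)\gtrsim\ell\,\langle t-t'(\ell/2)\rangle^3\qquad\text{for each }\ell\in R^{\mathcal L}.
\end{equation}
Apply \eqref{eq:early} with the net of Lemma~\ref{lem:net}(ii), omitting the point $m$. There are at most $2N$ terms $\beta\langle t-T_-(\beta)\rangle^2$, and they are of two kinds.
\begin{itemize}
\item Suppose that $\beta<M$ is a one-sided limit of $\varphi$ at some $\ell\in R^{\mathcal L}$. Choose $\ell'\in[\ell/2,2\ell]\cap[1,M]$ with $\varphi(\ell')$ within a factor $2$ of $\beta$. Since $t'(\ell')\ge t'(\ell/2)$, \eqref{eq:follow} and \eqref{eq:active} bound the term by a constant times $K*\mu$, plus a function with integral $2$. Let $\omega$ be the sum of these functions.
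\item Suppose that $\beta\in R^{\mathcal I}$. For $t\le T_-(\beta)+1$ the term is $\lesssim\beta K(t-T_-(\beta))\le(K*\mu)(t)$. For later $t$, Lemma~\ref{lem:net}(iii) gives $\ell\in R^{\mathcal L}$ with $\varphi(\ell-)\le\beta\le\ell$. Applying \eqref{eq:lead} at a magnitude slightly below $\ell$ gives $T_-(\beta)\ge t'(\ell/2)$. Hence \eqref{eq:active} gives $(K*\mu)(t)\gtrsim\ell\ge\beta$.
\end{itemize}
This proves \eqref{eq:approx} for pulses.

\emph{Part 4: dual-wave boluses.} Let $\theta=1/(N+1)$ and $\mathcal B:=\{R,R^2,\dots,R^N\}$. Take $\omega=0$ and
\[
\mu:=\sum_{\beta\in\mathcal B}\beta\big(\delta_{T_-(\beta)}+\chi_{[T_-(\beta),\,T_+(\beta)+2]}\big).
\]
Each rectangular part is at most $\mu_\beta$, so $K*\mu\lesssim X$ as in Part 3. For $t\ge t^*+2$ the second inequality of \eqref{eq:approx} follows from \eqref{eq:late}. For $t\le t^*+2$ it follows from \eqref{eq:early}, since $\langle s\rangle^2\lesssim K(s)+\int_0^sK$ for $s\ge0$.
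\end{proof}

\subsection{The Glucose Response}

\begin{thm}[Upper Bound]\label{thm:upper}
For every single-peaked meal,
\[
\gamma_N\lesssim\gamma_*\Big(1+\ln\frac{\gamma_*}\lambda\Big)\Big(\frac{\gamma_0}\lambda\Big)^{4/(3N+4)},\qquad
\tilde\gamma_N\lesssim\gamma_*\Big(1+\ln\frac{\gamma_*}\lambda\Big)\Big(\frac{\gamma_0}\lambda\Big)^{1/(N+1)} .
\]
\end{thm}

\begin{proof}
Let $v$ be a safe input with $\gamma(v)\le\gamma_0$, and put $\Lambda:=1+\ln(\gamma(v)/\lambda)$. Choose $T$ such that $w\le2E$ on $[T,\infty)$. Let $\nu$ be the restriction of $v$ to $[0,T]$, and take $\xi$, $X$, $\theta$, $\mu$ and $\omega$ from either case of Lemma~\ref{lem:approx}. By \eqref{eq:sandwich}, $\xi\le h_v$ everywhere and $h_v\le\bar h+\xi$ on $[0,T]$.

\emph{Part 1: bounds on $\xi$ and $X$.} By (K2) and \eqref{eq:floor}, for $s\ge0$,
\begin{equation}\label{eq:xi}
\xi(s)\le e^\alpha\int_s^{s+1}h_v\lesssim\int_s^{s+1}w+\Lambda .
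\end{equation}
Applying \eqref{eq:peak} to the basal input gives $\int_s^{s+1}w\lesssim\gamma_0$. Thus $1+\sup\xi\lesssim\gamma_0/\lambda$.

We now use the single peak. If $t\ge t_r$, then \eqref{eq:xi} gives $\xi(s)\lesssim w(t)+\Lambda$ for all $s\ge t$. If $t\le t_r$, the same bound holds for $s\le t-1$, while $\xi(s)\le e^\alpha\xi(t)$ for $t-1\le s\le t$. In both cases $X\lesssim h_v+w+\Lambda$. Since $w\ge E$ and $\Lambda\ge1$, there is a constant $C_1$ such that
\[
K*\mu\le C_1(h_v+\Lambda w).
\]

\emph{Part 2: safety.} Since $\lambda<\bar g$, there is a constant $\epsilon>0$ for which
\[
g_1:=\Big(\frac1{\bar g}+\epsilon+\frac\epsilon\lambda\Big)^{-1}>e^\epsilon\lambda .
\]
Set $u:=\bar u+\epsilon\mu/(C_1\Lambda)$. As $\bar h\le w/\bar g$, we have $h_u\le(1/\bar g+\epsilon)w+(\epsilon/\Lambda)h_v$. Therefore
\[
\frac d{dt}\Big(\ln g_u-\frac\epsilon\Lambda\ln g_v\Big)
=\frac w{g_u}-h_u-\frac\epsilon\Lambda\Big(\frac w{g_v}-h_v\Big)\ge w\Big(\frac1{g_u}-\frac1{g_1}\Big).
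\]
Suppose that $g_u(t)<g_1$. Since $g_u(0)>g_1$, there is a last time $s<t$ at which $g_u(s)=g_1$. The right side above is non-negative on $[s,t]$, so
\[
\ln g_u(t)\ge\ln g_1-\frac\epsilon\Lambda\ln\frac{g_v(s)}{g_v(t)}\ge\ln g_1-\epsilon>\ln\lambda .
\]
Hence $u$ is safe.

\emph{Part 3: the peak.} On $[0,T]$, \eqref{eq:approx} gives
\[
h_v\le\bar h+\xi\lesssim(\gamma_0/\lambda)^\theta(\Lambda h_u+\omega).
\]
Substitute this into \eqref{eq:diff}. Since $\int_0^t\exp(-\int_s^th_u)\,h_u(s)\,ds\le1$ and $\int\omega\lesssim1$, we obtain
\[
g_u(t)\lesssim\gamma(v)\,\Lambda\,(\gamma_0/\lambda)^\theta\qquad\text{for }t\le T .
\]
For $t\ge T$ we have $\dot g_u\le2E-\bar hg_u$, so $g_u(t)\le\max\{g_u(T),2\bar g\}$. Letting $\gamma(v)$ tend to $\gamma_*$ completes the proof.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the worst case.

\begin{cor}[Exact Exponents]
Fix $\gamma^\circ\ge\bar g$. Over the single-peaked meals with $\gamma_*\le\gamma^\circ$ and $\gamma_0\le M$,
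\[
\sup\gamma_N\asymp M^{4/(3N+4)}\qquad\text{and}\qquad\sup\tilde\gamma_N\asymp M^{1/(N+1)}
\]
for all large $M$, with constants which also depend on $\gamma^\circ$. Over all single-peaked meals with $\gamma_0\le M$, the suprema of $\gamma_N/\gamma_*$ and $\tilde\gamma_N/\gamma_*$ have these same orders, up to a factor $\ln M$.
\end{cor}

\section{Meals of Moderate Size}\label{sec:mod}

A meal need not be large for pulses to be far from optimal. It is enough that it be slow.

\begin{prop}\label{prop:slow}
Let $\gamma^\circ>\bar g$ and $\epsilon>0$. There is a single-peaked meal for which $\gamma_*=\bar g$, $\gamma_0\le\gamma^\circ$ and
\[
\gamma_N\ge\tilde\gamma_N\ge\lambda\,(\gamma^\circ/\lambda)^{1/(N+1)}-\epsilon .
\]
\end{prop}

\begin{proof}
Let $W$ be the continuous function which equals $E$ outside $[0,2]$, equals $\gamma^\circ\bar h$ at $1$, and is linear on $[0,1]$ and on $[1,2]$. For $P>0$ let $\nu(t):=(W(t/P)-E)/\bar g$ and $r:=\bar g\,K*\nu$. As in Lemma~\ref{lem:meal}, this meal is single-peaked and $\gamma_*=\bar g$. Also $w\le\gamma^\circ\bar h$, so $\gamma_0\le\gamma^\circ$. As $P\to\infty$, $w(Ps)\to W(s)$ uniformly.

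Suppose that, along a sequence $P\to\infty$, there are safe inputs with at most $N$ dual-wave boluses and peak at most $\Gamma$. By \eqref{eq:size} the sizes of their pulses are bounded. Pass to a subsequence along which the magnitudes of the long pulses converge and their end points, divided by $P$, converge in $[0,\infty]$.

For a pulse $\mu$ and an interval $I$, (K1) and $\int K=1$ give $|\int_IK*\mu-\mu(I)|\lesssim|\mu|$. Apply \eqref{eq:floor} and \eqref{eq:peak} to $I=[Ps,Pt]$, divide by $P$ and pass to the limit. We obtain
\[
\lambda H\le W\le\Gamma H
\]
almost everywhere on $[0,2]$, where $H-\bar h$ is a sum of at most $N$ rectangular functions. Cut these functions off outside $[0,2]$. The inequalities then hold almost everywhere on $\mathbb R$, since $\lambda\le\bar g\le\Gamma$.

The step function $H$ has at most $2N$ jumps, so one of $(-\infty,1)$ and $(1,\infty)$ contains at most $N$ of them. As $W$ is continuous, each jump changes $H$ by a factor of at most $\Gamma/\lambda$. Approaching $1$ from that side gives $\gamma^\circ\bar h=W(1)\le\Gamma\bar h(\Gamma/\lambda)^N$. Thus $\Gamma\ge\lambda(\gamma^\circ/\lambda)^{1/(N+1)}$, and every sufficiently large $P$ gives the required meal.
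\end{proof}

\subsection*{Example:}

Take $\bar g=5$ and $\lambda=4\ \mathrm{mmol\,L^{-1}}$, as in the examples of \cite{TS}, and let $\gamma^\circ=16\ \mathrm{mmol\,L^{-1}}$ and $N=1$. Proposition~\ref{prop:slow} gives a single-peaked meal whose peak without a bolus is at most $16\ \mathrm{mmol\,L^{-1}}$. A bounded continuous input holds the glucose at exactly $5\ \mathrm{mmol\,L^{-1}}$ throughout this meal. Yet every safe pulse, and every safe dual-wave bolus, has a peak of at least $7.9\ \mathrm{mmol\,L^{-1}}$. The proposition does not bound the length of the meal.

\section{Conclusions and Further Work}

For known single-peaked meals we have found the exact exponent of the worst-case loss from using a fixed number of pulses in the Bergman minimal model. A general input can improve on the optimal pulse of \cite{TS} by a factor of order $\gamma_0^{4/7}$ and, apart from a logarithm, by no more. For two, three and four pulses the exponents are $2/5$, $4/13$ and $1/4$. The last of these is also the exponent for three dual-wave boluses.

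We do not know whether the logarithm in Theorem~\ref{thm:upper} can be removed, nor how the best constants depend on $N$. It would also be useful to find the worst case for meals of bounded length, and the corresponding exponents for models in which insulin acts through several pathways.

\end{document}
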